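# A sharp cubic convergence criterion for the Gauss-Newton method in Euclidean convex composite optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We extend the semi-local convergence theorem of Argyros, Cho and Hilout for the Gauss-Newton method started at a quasi-regular point. One term of our majorizing sequence may control a whole block of iterations, during which the residual may grow. In arbitrary norms the resulting theorem contains theirs and uses only a one-sided form of the $L$-average Lipschitz condition. The main gain occurs when the norm on the unknowns is Euclidean and a lower curvature condition holds with a constant $\mu$, which is zero for convex inequalities. Take minimum-norm steps, constant regularity and curvature bounds $\beta$, $L$, $\mu$ on a ball of explicit radius, and a step bound of at least $\eta=\beta\,d(F(x_0),\mathcal C)$. Then the method converges quadratically if $\beta L\eta\min\{1,\mu\eta\}^2<2$, whereas the earlier theorem requires $\beta L\eta\le1$. The constant 2 is exact under our hypotheses. For smooth inequality systems with an $L$-Lipschitz Jacobian the criterion is optimal up to an absolute factor.

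**MSC:** 49M15; 47J25; 65K05; 90C30

**Keywords:** the Gauss-Newton method; convex composite optimization; majorizing sequences; quasi-regularity; semi-local convergence

## 1 Introduction

This paper deals with the minimization of $h\circ F$, where $h$ is convex with set of minimizers $\mathcal C$ and $F$ is differentiable. Systems of equations and inequalities, and more generally convex inclusions, have this form. We study the Gauss-Newton algorithm (GNA) of Burke and Ferris [1]. It has a step bound $\Delta$ and accepts steps up to $\xi\ge1$ times as long as the shortest one.

Li and Ng [2] proved semi-local convergence of (GNA) from a quasi-regular point under the $L$-average Lipschitz condition of Wang [3]. Ferreira, Gonçalves and Oliveira [4] gave a version with majorant functions. Argyros, Cho and Hilout [5, Theorem 4.1] refined the majorizing sequence with a center function $L_0\le L$, and Argyros and George [6, 7] tightened it further by restricting the domain. For a constant quasi-regular bound $\beta$ and constant $L$, $L_0$, the conditions of [5] read
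$$\xi\beta(2L-L_0)\eta\le1,\qquad \eta\le\Delta,\qquad\text{where }\eta=\xi\beta\,d(F(x_0),\mathcal C).$$
These analyses majorize the iteration one step at a time, which forces the first step to reduce the residual (see Remark 4.3).

A different argument is known for convex inequalities. There a Euclidean minimum-norm step approaches every solution, however large the curvature is (Polyak [8], Robinson [9]). Davis, Drusvyatskiy, MacPhee and Paquette [10] extended this argument to one sharp weakly convex function. Yudin and Gasnikov [11] recently obtained complexity bounds for regularized and accelerated Gauss-Newton methods, which are different algorithms from (GNA).

Here we combine the two arguments, without changing (GNA). A long step approaches a fixed solution, and a short step makes the residual small. This yields the following results.

1. Theorem 4.1 contains [5, Theorem 4.1]. It admits a larger class of majorizing sequences when the norm on the unknowns is Euclidean, $\xi<\sqrt2$, and a lower curvature condition holds with a constant $\mu$.
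2. In that setting, for $\xi=1$, $\Delta\ge\eta$ and constant bounds on a large enough ball, (GNA) converges quadratically if
$$\beta L\eta<2\qquad\text{or}\qquad\beta L\mu^2\eta^3<2.\tag{1.1}$$
Thus $\beta L\eta$ can be arbitrarily large (Corollary 4.2).
3. The constant in (1.1) is exact under these hypotheses (Theorem 5.1). For smooth inequality systems with an $L$-Lipschitz Jacobian, (1.1) and its version for $1<\xi<\sqrt2$ are optimal up to an absolute factor (Theorem 5.2).
4. For Euclidean minimum-norm steps and weakly convex inequalities that stay quasi-regular after tightening, a Kantorovich condition in the weak convexity constant alone suffices, for every $\Delta$ (Theorem 4.5).

Section 2 introduces the curvature conditions and the majorizing sequences. Section 3 collects the facts on regularity that we use. The convergence theorems are proved in Section 4, and their sharpness is studied in Section 5.

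## 2 One-sided Lipschitz conditions and majorizing sequences

We consider the problem
$$\min_{x\in\mathbb R^l}h(F(x)),\tag{2.1}$$
where $h:\mathbb R^m\to\mathbb R$ is convex, $\mathcal C=\operatorname{argmin}h\ne\emptyset$, and $F:\mathbb R^l\to\mathbb R^m$ is Fréchet differentiable. The norms are arbitrary unless stated otherwise. Open and closed balls are written $U(x,R)$ and $\overline U(x,R)$, and $R=\infty$ is allowed. Put
$$r(x)=d(F(x),\mathcal C),\qquad S=\{x:F(x)\in\mathcal C\},\qquad\mathcal D(x)=\{d:F(x)+F'(x)d\in\mathcal C\}.$$
Every point of $S$ solves (2.1).

**Algorithm (GNA): $(\xi,\Delta,x_0)$.** Fix $\xi\in[1,\infty)$ and $\Delta\in(0,\infty]$. Let $\mathcal D_\Delta(x)$ be the set of minimizers of $h(F(x)+F'(x)d)$ subject to $\|d\|\le\Delta$. Call $d$ *admissible* at $x$ if
$$d\in\mathcal D_\Delta(x),\qquad\|d\|\le\xi\,d(0,\mathcal D_\Delta(x)).$$
Given $x_k$, choose an admissible $d_k$ and put $x_{k+1}=x_k+d_k$.

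If the usual stopping test $0\in\mathcal D_\Delta(x_k)$ is met, this sequence is constant from then on. We call $d$ a *full step* at $x$ if $d\in\mathcal D(x)$ and $\|d\|\le\xi\,d(0,\mathcal D(x))$.

Let $L:[0,\infty)\to[0,\infty)$ be nondecreasing, and set
$$\omega(t,\delta)=\int_0^\delta L(t+u)(\delta-u)\,du=\delta^2\int_0^1L(t+\delta v)(1-v)\,dv.$$
Both $\omega(t,\delta)$ and $\omega(t,\delta)/\delta^2$ are nondecreasing in each variable.

**Definition 2.1** We say that $F$ satisfies:

(1) the *upper $L$-average condition* on $U(x_0,R)$ if
$$r(x+d)\le\omega(\|x-x_0\|,\|d\|)\tag{2.2}$$
whenever $d$ is a full step at $x$ and $\|x-x_0\|+\|d\|<R$;

(2) the *lower $\mu$-condition* on $U(x_0,R)$, where $\mu\ge0$, if
$$d(y-x,\mathcal D(x))\le\frac\mu2\|y-x\|^2\tag{2.3}$$
for all $x\in U(x_0,R)$ and $y\in S\cap U(x_0,R)$.

**Remark 2.2** The $L$-average Lipschitz condition of [2, 3, 5] is
$$\|F'(x+d)-F'(x)\|\le\int_0^{\|d\|}L(\|x-x_0\|+u)\,du\qquad\text{for }\|x-x_0\|+\|d\|<R.$$
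It implies (2.2) by integration, since $r(x+d)\le\|F(x+d)-F(x)-F'(x)d\|$ for $d\in\mathcal D(x)$. Condition (2.2) says that a solution of the linearized inclusion nearly solves the original one. Condition (2.3) is a statement in the opposite direction. Proposition 3.4 shows how to verify it.

Put $\sigma=\sqrt{\xi^2-1}$ and, if $\xi<\sqrt2$,
$$\kappa(b)=\frac{\mu b+2\sigma}{2-\xi^2}\qquad(b\ge0).$$
For $\xi=1$ this is $\kappa(b)=\mu b$.

**Definition 2.3** Let $\beta:[0,R)\to(0,\infty)$ be nondecreasing. Given numbers $b_j\ge0$ and $\delta_j>0$, put $t_0=0$, $\rho_0=r(x_0)$ and
$$t_{j+1}=t_j+2b_j+\delta_j,\qquad\rho_{j+1}=\omega(t_j+2b_j,\delta_j).\tag{2.4}$$
We call $\{t_j\}$ a *majorizing sequence* if it has a finite limit $t^\star\le R$ and every index $j\ge0$ is of one of the following types:

- type I: $b_j=0$ and $\delta_j\ge\xi\beta(t_j)\rho_j$;
- type II: $\xi<\sqrt2$, $b_j>0$, $b_j\ge\beta(t_j+2b_j)\rho_j$ and $\delta_j>\xi b_j\kappa(b_j)$.

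We set $N_j=1$ for type I, and for type II
$$N_j=1+\frac{\xi^2b_j^2}{(2-\xi^2)\,\delta_j\,(\delta_j-\xi b_j\kappa(b_j))}.\tag{2.5}$$

**Lemma 2.4** *Let $\beta$ and $L$ be positive constants, $\eta=\xi\beta r(x_0)>0$ and $\vartheta\in(0,1]$. If $\vartheta<1$, assume $\xi<\sqrt2$ and $\vartheta>\kappa(\eta/\xi)$. Suppose that*
$$q:=\tfrac12\vartheta^2\xi\beta L\eta<1,\qquad R>\frac{3\eta}{1-q}.\tag{2.6}$$
*Put $\eta_j=\eta q^{2^j-1}$. Then there is a majorizing sequence with $\delta_j=\vartheta\eta_j$, $t^\star-t_j\le3\eta_j/(1-q)$ and $N_j\le N$. Here $N=1$ if $\vartheta=1$, and otherwise*
$$N=1+\frac1{(2-\xi^2)\,\vartheta\,(\vartheta-\kappa(\eta/\xi))}.$$

*Proof* Take $b_j=0$ if $\vartheta=1$, and $b_j=\eta_j/\xi$ otherwise. We have $\xi\beta\rho_0=\eta_0$ and
$$\xi\beta\rho_{j+1}=\tfrac12\xi\beta L\vartheta^2\eta_j^2=q\eta_j^2/\eta=\eta_{j+1}.$$
So all indices are of type I if $\vartheta=1$. If $\vartheta<1$, then $b_j=\beta\rho_j$, $\delta_j=\vartheta\xi b_j$ and $\kappa(b_j)\le\kappa(\eta/\xi)<\vartheta$. Hence all indices are of type II and $N_j\le N$. In both cases $t_{j+1}-t_j\le3\eta_j$ and $\eta_{j+1}\le q\eta_j$, which gives the bound on $t^\star-t_j$. □

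## 3 Background on regularities

The following notion is due to Li and Ng [2].

**Definition 3.1** Let $\beta:[0,R)\to(0,\infty)$ be nondecreasing. The point $x_0$ is *quasi-regular with bound $\beta$ on $U(x_0,R)$* if
$$\mathcal D(x)\ne\emptyset,\qquad d(0,\mathcal D(x))\le\beta(\|x-x_0\|)\,r(x)\qquad\text{for all }x\in U(x_0,R).\tag{3.1}$$

Quasi-regularity produces solutions without any Lipschitz condition. This is the standard slope argument for error bounds (see [12]).

**Lemma 3.2** *Assume (3.1). Let $\|z-x_0\|\le t$, $b>0$, $t+2b<R$ and $\beta(t+2b)r(z)\le b$. Then $S\cap\overline U(z,b)\ne\emptyset$.*

*Proof* Write $\bar\beta=\beta(t+2b)$ and fix $\lambda\in(1,2)$. Let $y$ minimize $\phi(x)=\lambda\bar\beta r(x)+\|x-z\|$ on $\overline U(z,2b)$. Then $\|y-z\|\le\phi(z)\le\lambda b$, so $y$ is an interior point of this ball.

Choose $d\in\mathcal D(y)$ with $\|d\|\le\bar\beta r(y)$. Convexity of $d(\cdot,\mathcal C)$ gives $r(y+\theta d)\le(1-\theta)r(y)+o(\theta)$ as $\theta\downarrow0$. Therefore
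$$\phi(y+\theta d)\le\phi(y)-\theta(\lambda-1)\bar\beta r(y)+o(\theta),$$
and minimality forces $r(y)=0$. Thus $d(z,S)\le\lambda b$. Since $S$ is closed, the claim follows on letting $\lambda\downarrow1$. □

The next lemma is a perturbed form of the projection inequality used in [8–10]. It also covers steps cut off by $\Delta$; compare the ball-proximal steps of [13].

**Lemma 3.3** *Let $\mathcal D(x)\ne\emptyset$ and put $a=\min\{\Delta,d(0,\mathcal D(x))\}$. Then $\mathcal D_\Delta(x)\neq\emptyset$ and $d(0,\mathcal D_\Delta(x))=a$. For every admissible $d$ the following assertions hold:*

(1) *If $d(0,\mathcal D(x))\le\Delta$, then $d$ is a full step. Otherwise $\|d\|=\Delta$.*

(2) *If the norm of $\mathbb R^l$ is Euclidean, then for all $z\in\mathbb R^l$*
$$\|z-d\|^2\le\|z\|^2-a\bigl[(2-\xi^2)a-2\,d(z,\mathcal D(x))-2\sigma\|z\|\bigr].\tag{3.2}$$

*Proof* The convex function $g(v)=h(F(x)+F'(x)v)$ has $\mathcal D(x)$ as its set of global minimizers. If $d(0,\mathcal D(x))\le\Delta$, it follows that $\mathcal D_\Delta(x)=\{v\in\mathcal D(x):\|v\|\le\Delta\}$. Otherwise $\Delta<\infty$, and $\mathcal D_\Delta(x)$ is nonempty by compactness. All its points then have norm $\Delta$, because an interior minimizer would be a global one. This proves the first assertions and (1).

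For (2), let $W=\{v:g(v)\le g(d)\}$. This closed convex set contains $d$ and $\mathcal D(x)$, and $\mathcal D_\Delta(x)=\{v\in W:\|v\|\le\Delta\}$. Hence its point $p$ of least norm satisfies $\|p\|=a$, and $\langle v,p\rangle\ge a^2$ for all $v\in W$. Consequently
$$\langle z,p\rangle\ge a^2-a\,d(z,\mathcal D(x)),\qquad\|d-p\|^2\le\|d\|^2-a^2\le\sigma^2a^2.$$
Inserting these bounds and $\|d\|\le\xi a$ into
$$\|z-d\|^2=\|z\|^2-2\langle z,p\rangle-2\langle z,d-p\rangle+\|d\|^2$$
gives (3.2). □

Let $K=\{w:\mathcal C+w\subseteq\mathcal C\}$ be the recession cone of $\mathcal C$. We call a differentiable map $G$ *$K$-convex* if $G(x)+G'(x)(y-x)-G(y)\in K$ for all $x,y$. For $\mathcal C=\mathbb R_-^p\times\{0\}$ this means that the first $p$ components of $G$ are convex and the others are affine.

**Proposition 3.4** *Let $G:\mathbb R^l\to\mathbb R^m$ be $K$-convex and write $U=U(x_0,R)$.*

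(1) *Let $F=G+P$, where $P'$ is $L_-$-Lipschitz on $U$. Suppose that for all $x\in U$ and $w\in\mathbb R^m$ there is $v$ with $\|v\|\le\beta\|w\|$ and $w+F'(x)v\in K$. Then (3.1) holds with the constant $\beta$, and (2.3) holds with $\mu=\beta L_-$.*

(2) *Let $F=G\circ\Psi$, where $\Psi:\mathbb R^l\to\mathbb R^l$ is differentiable, $\|\Psi'(x)^{-1}\|\le A$ on $U$, and $\Psi'$ is $B$-Lipschitz on $U$. Then (2.3) holds with $\mu=AB$.*

*Proof* (1) Let $x,y\in U$. Write $F(x)+F'(x)(y-x)=c+w$, where $c$ is a nearest point of $\mathcal C$. The corresponding $v$ satisfies $y-x+v\in\mathcal D(x)$, so $d(y-x,\mathcal D(x))\le\beta\|w\|$. For $y=x$ this is (3.1). For $y\in S$ we have
$$F(x)+F'(x)(y-x)\in F(y)+K+\bigl[P(x)+P'(x)(y-x)-P(y)\bigr]$$
and $F(y)+K\subseteq\mathcal C$. Hence $\|w\|\le\frac12L_-\|y-x\|^2$.

(2) For $x\in U$ and $y\in S\cap U$ put $v=\Psi'(x)^{-1}(\Psi(y)-\Psi(x))$. Then $F(x)+F'(x)v\in G(\Psi(y))+K\subseteq\mathcal C$ and $\|v-(y-x)\|\le\frac12AB\|y-x\|^2$. □

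**Remark 3.5** If $\mathcal C$ is a cone, the regularity hypothesis in (1) is Robinson's condition [14] on $U$ with the uniform bound $\beta$. In both parts, the curvature of $G$ does not enter $\mu$.

## 4 Semi-local convergence analysis for (GNA)

**Theorem 4.1** *Assume (3.1) and (2.2) on $U(x_0,R)$. Let $\{t_j\}$ be a majorizing sequence with $\delta_j\le\xi\Delta$ for all $j$. If some index is of type II, assume also that the norm of $\mathbb R^l$ is Euclidean and that (2.3) holds on $U(x_0,R)$.*

*Then every sequence $\{x_k\}$ generated by (GNA) is well defined, stays in $U(x_0,t^\star)$ and converges to a point $x^\star\in S$. There are indices $0=k_0<k_1<\cdots$ with $k_{j+1}-k_j\le N_j$ such that*
$$\|x_{k_j}-x_0\|\le t_j,\qquad r(x_{k_j})\le\rho_j,\tag{4.1}$$
$$\|x_k-x^\star\|\le t^\star-t_j\qquad\text{for all }k\ge k_j.\tag{4.2}$$
*If $t^\star<R$, the convergence is Q-quadratic. If all indices are of type I, then $k_j=j$, all steps are full, and*
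$$\|d_k\|\le\delta_k,\qquad\|d_{k+1}\|\le\delta_{k+1}\bigl(\|d_k\|/\delta_k\bigr)^2.\tag{4.3}$$

*Proof* We construct the indices by induction, together with the estimate
$$\|x_k-x_{k_{j+1}}\|\le t_{j+1}-t_j\qquad(k_j\le k\le k_{j+1}).\tag{4.4}$$
Assertion (4.1) is clear for $j=0$. Assume it for some $j$.

Call an iterate $x_k$ *terminal* if $\|x_k-x_0\|\le t_j+2b_j$ and $\xi\,d(0,\mathcal D(x_k))\le\delta_j$. Since $\delta_j\le\xi\Delta$, Lemma 3.3 shows that the step from a terminal iterate is full and has norm at most $\delta_j$. As $t_{j+1}<R$, condition (2.2) gives
$$\|x_{k+1}-x_0\|\le t_{j+1},\qquad r(x_{k+1})\le\omega(t_j+2b_j,\delta_j)=\rho_{j+1}.$$
We can therefore take $k_{j+1}=k+1$, where $x_k$ is the first terminal iterate with $k\ge k_j$. It remains to find this iterate and to check (4.4).

If $j$ is of type I, then $x_{k_j}$ is terminal by (3.1), and (4.4) is immediate.

Let $j$ be of type II. Lemma 3.2 gives $y\in S$ with $\|y-x_{k_j}\|\le b_j$. The ball $B=\overline U(y,b_j)$ contains $x_{k_j}$ and lies in $\overline U(x_0,t_j+2b_j)\subset U(x_0,R)$. Suppose that $x_k\in B$ is not terminal. Then
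$$a=\min\{\Delta,d(0,\mathcal D(x_k))\}\ge\delta_j/\xi>b_j\kappa(b_j).$$
For $z=y-x_k$, condition (2.3) gives
$$2\,d(z,\mathcal D(x_k))+2\sigma\|z\|\le\mu b_j^2+2\sigma b_j=(2-\xi^2)b_j\kappa(b_j).$$
Hence, by (3.2) and (2.5),
$$\|x_{k+1}-y\|^2\le\|x_k-y\|^2-(2-\xi^2)\,a\,\bigl(a-b_j\kappa(b_j)\bigr)\le\|x_k-y\|^2-\frac{b_j^2}{N_j-1}.$$
So the iterates remain in $B$ until a terminal one is reached, and this takes at most $N_j-1$ steps. Since $B$ has diameter $2b_j$, estimate (4.4) follows. This completes the induction.

The construction shows that $\|x_k-x_0\|\le t_{j+1}<t^\star$ for $k\le k_{j+1}$, so all steps are defined. By (4.4), the sequence $\{x_k\}$ converges to a point $x^\star$ satisfying (4.2). Since $\rho_{j+1}\le\frac12L(t^\star)\delta_j^2\to0$, we have $x^\star\in S$.

Suppose that $t^\star<R'<R$. Since $d_k\to0$, for all large $k$ we have $\|d_k\|<\Delta$ and $\|x_k-x_0\|+\|d_k\|<R'$. Such steps are full by Lemma 3.3, and so
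$$\|d_{k+1}\|\le\xi\beta(t^\star)r(x_{k+1})\le\tfrac12\xi\beta(t^\star)L(R')\|d_k\|^2.$$
Eventually $\|d_{k+1}\|\le\frac13\|d_k\|$, and then $\frac12\|d_k\|\le\|x_k-x^\star\|\le\frac32\|d_k\|$. This proves Q-quadratic convergence.

Finally, let all indices be of type I. Then $k_j=j$, each $d_k$ is full and $\|d_k\|\le\delta_k$. The monotonicity of $\omega(t,\delta)/\delta^2$ gives
$$\|d_{k+1}\|\le\xi\beta(t_{k+1})\,\omega(t_k,\|d_k\|)\le\xi\beta(t_{k+1})\rho_{k+1}\bigl(\|d_k\|/\delta_k\bigr)^2,$$
which implies (4.3). □

**Corollary 4.2** *Let the norm of $\mathbb R^l$ be Euclidean and $1\le\xi<\sqrt2$. Assume (3.1), (2.2) and (2.3) on $U(x_0,R)$ with constants $\beta,L>0$ and $\mu\ge0$. Let $\eta=\xi\beta r(x_0)>0$ satisfy*
$$\xi\beta L\eta\,\min\{1,\kappa(\eta/\xi)\}^2<2.\tag{4.5}$$
*Choose $\vartheta\in(0,1]$, with $\vartheta=1$ or $\vartheta>\kappa(\eta/\xi)$, such that $q=\frac12\vartheta^2\xi\beta L\eta<1$. If $R>3\eta/(1-q)$ and $\Delta\ge\vartheta\eta/\xi$, then every sequence generated by (GNA) converges Q-quadratically to some $x^\star\in S$. With $N$ as in Lemma 2.4,*
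$$\|x_k-x^\star\|\le\frac{3\eta}{1-q}\,q^{2^j-1}\qquad\text{for all }k\ge jN.$$

*Proof* A suitable $\vartheta$ exists by (4.5). Apply Theorem 4.1 to the sequence of Lemma 2.4. □

**Remark 4.3** (1) Theorem 4.1 contains [5, Theorem 4.1]. The sequence used there is $s_0=0$, $s_1=\eta=\xi\beta(0)r(x_0)$ and
$$s_{j+1}-s_j=\frac{\alpha\,\omega(s_{j-1},s_j-s_{j-1})}{1-\alpha\int_0^{s_j}L_0(u)\,du}.$$
We include the factor $\alpha$ in the numerator, as in [5, (4.20)]. Under the hypotheses of [5], the denominators are positive and the sequence increases strictly to a finite limit $s^\star$, with increments at most $\eta\le\Delta$ [5, Lemmas 2.4, 2.7 and 2.8]. The hypothesis $\alpha\ge\alpha_0(R)$ of [5] gives
$$\xi\beta(t)\Bigl(1-\alpha\int_0^tL_0(u)\,du\Bigr)\le\alpha\qquad(\eta\le t<s^\star).$$
So $t_j=s_j$ is a majorizing sequence on $U(x_0,s^\star)$ whose indices are all of type I. Estimates (4.2) and (4.3) are those of [5]. The choice $L_0=L$ gives the sequences of [2, 4].

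(2) Sequences with only type I indices apply only when $r(x_1)\le r(x_0)$. Indeed, put $\lambda_j=\xi\beta(t_{j+1})\omega(t_j,\delta_j)/\delta_j$, so that $\delta_{j+1}\ge\lambda_j\delta_j$. If $\lambda_0\ge1$, induction gives $\delta_{j+1}\ge\delta_j$ and $\lambda_{j+1}\ge\lambda_j$, which contradicts $t^\star<\infty$. Hence $\lambda_0<1$, and
$$\xi\beta(t_1)r(x_1)\le\lambda_0\|d_0\|\le\xi\beta(0)r(x_0).$$
This holds for every valid choice of $\beta$ and $L$, so sharper estimates of these functions cannot remove the restriction.

(3) For $\xi=1$, condition (4.5) is (1.1). In the setting of Proposition 3.4(1) it reads
$$\beta\eta\,\min\bigl\{L,(4LL_-^2)^{1/3}\bigr\}<2.$$
The effective constant here is at most $\min\{L,\sqrt{2LL_-}\}$, and it is of smaller order than both quantities as $L/L_-\to\infty$.

**Example 4.4** Use Euclidean norms, $\xi=1$, $h(y)=\max\{y_1,0\}+|y_2|$, $x_0=0$ and
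$$F(u,v,w)=\Bigl(1+u+w+\tfrac12\,10^6w^2,\ \ v+10^{-3}(1-\cos w)\Bigr).$$
The derivative with respect to $(u,v)$ is the identity. So Proposition 3.4(1) gives $\beta=1$ and $\mu=10^{-3}$ on $\mathbb R^3$. Also $\eta=1$, and $F'$ is Lipschitz with $L=10^6+1$. For $\vartheta=1.2\cdot10^{-3}$ we get $q<0.73$. Hence (GNA) converges quadratically for every $\Delta\ge1.2\cdot10^{-3}$.

The full step at $x_0$ is $(-\frac12,0,-\frac12)$, and it raises the residual from $1$ to at least $125000$. By Remark 4.3(2), the theorems of [2, 4, 5] do not apply for any choice of their parameters.

If $K$ has interior points and a tightened inclusion is quasi-regular too, the upper condition can be omitted.

**Theorem 4.5** *Let the norm of $\mathbb R^l$ be Euclidean, $\xi=1$, $r(x_0)>0$, and let $F$ be continuously differentiable. Let $w_0\neq0$ satisfy $\overline U(0,1)\subseteq w_0+K$, and put $\tau=r(x_0)/\|w_0\|$. Suppose that:*

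(1) *$d\bigl(F(x)+F'(x)(y-x)-F(y),K\bigr)\le\frac12L_-\|y-x\|^2$ for all $x,y\in U(x_0,R)$;*

(2) *condition (3.1) holds with a constant $\beta$ both for $F$ and for $F+\tau w_0$;*

(3) *$\eta=\beta r(x_0)$ satisfies $4\eta<R$ and $2\beta L_-\|w_0\|\eta\le1$.*

*Then, for every $\Delta\in(0,\infty]$, the sequence generated by (GNA) stays in $\overline U(x_0,4\eta)$ and converges Q-superlinearly to a point of $S$.*

*Proof* We have $d(F(x_0)+\tau w_0,\mathcal C)\le2r(x_0)$. Lemma 3.2, applied to $F+\tau w_0$, gives $y$ with $\|y-x_0\|\le2\eta$ and $F(y)+\tau w_0\in\mathcal C$. By (3), $2L_-\eta^2\le\tau$. So for $x\in\overline U(y,2\eta)$ hypothesis (1) gives
$$F(x)+F'(x)(y-x)\in F(y)+K+\overline U(0,\tau)\subseteq F(y)+\tau w_0+K\subseteq\mathcal C.$$
Thus $y-x\in\mathcal D(x)$. By (3.2) and induction, the iterates stay in $\overline U(y,2\eta)$ and
$$\|x_{k+1}-y\|^2\le\|x_k-y\|^2-\|d_k\|^2.$$
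Hence $d_k\to0$, and the steps are eventually full. Since $F'$ is uniformly continuous on $\overline U(y,2\eta)$, we obtain $\|d_{k+1}\|\le\beta r(x_{k+1})=o(\|d_k\|)$. So $\{x_k\}$ converges to a point $x^\star\in S$. The rate follows because $\frac12\|d_k\|\le\|x_k-x^\star\|\le\frac32\|d_k\|$ for large $k$. □

For $\mathcal C=\mathbb R^m_-$ with the maximum norm one can take $w_0=(1,\dots,1)$. Hypothesis (1) then holds if every $F_j+\frac12L_-\|\cdot\|^2$ is convex, and the smallness condition is $\beta L_-\eta\le\frac12$.

## 5 Sharpness of the convergence conditions

In this section $\mathbb R^l$ is Euclidean, $\mathbb R^m$ has the maximum norm, $h(y)=\max\{0,y_1,\dots,y_m\}$ and $R=\infty$. We identify $\mathbb R^2$ with $\mathbb C$, with inner product $\langle u,v\rangle=\operatorname{Re}(u\bar v)$.

For $a,A>0$, replacing $F$ by $AF(\cdot/a)$ and $x_0$ by $ax_0$ multiplies full steps by $a$. It changes the constants as follows:
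$$(\beta,\ L,\ \mu,\ r(x_0))\longmapsto(\beta a/A,\ LA/a^2,\ \mu/a,\ A\,r(x_0)).\tag{5.1}$$
The cycles constructed below consist of full steps of equal length. By (3.1) this length is at most $\xi\beta r(x_0)$, so the steps are admissible whenever $\Delta\ge\xi\beta r(x_0)$.

**Theorem 5.1** *Let $\xi=1$, and let $\beta,L,\mu,\eta>0$ satisfy $\beta L\eta\min\{1,\mu\eta\}^2>2$. There are a smooth $F:\mathbb R^2\to\mathbb R$ and a point $x_0$ with $\beta r(x_0)=\eta$ such that (3.1), (2.2) and (2.3) hold on $\mathbb R^2$, while (GNA) cycles outside $S$ for every $\Delta\ge\eta$.*

*Proof* By (5.1) we may assume $\beta=\eta=1$. Choose a root of unity $\zeta$ with $\operatorname{Im}\zeta<0$ such that $s=|1-\zeta|$ satisfies $s<\min\{1,\mu\}$ and $2/s^2<L$. We construct cycling examples whose constants $(\beta,L,\mu,r(x_0))$ tend to $(1,2/s^2,s,1)$ as a parameter $\varepsilon$ tends to $0$. For small $\varepsilon$, a further rescaling (5.1) then proves the theorem.

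Write $1-\zeta=se^{i\theta_1}$, where $\theta_1=\arccos(s/2)$. For $0\le\theta\le\theta_1$ let $\varrho(\theta)$ be the affine function of $\cos\theta$ with $\varrho(0)=1$ and $\varrho(\theta_1)=s$. Put $g(\theta)=e^{i\theta}/\varrho(\theta)$ and $p=g/|g|^2=\varrho e^{i\theta}$. The functions $\varrho$, $2\cos\theta-\varrho$ and $\varrho-\cos\theta$ are affine in $\cos\theta$, so their values at the endpoints give
$$s\le|p|\le1,\qquad|1-p|^2=1-\varrho(2\cos\theta-\varrho)\le1,\qquad\frac{1-\operatorname{Re}g}{|g|}=\varrho-\cos\theta\le\frac s2.\tag{5.2}$$

Fix a smooth $\chi:\mathbb R\to[0,\theta_1]$ equal to $0$ on $(-\infty,0]$ and to $\theta_1$ on $[1,\infty)$. Define $\varphi(0)=0$ and
$$\varphi(z)=\bigl\langle(1-\varepsilon\theta/\theta_1)g(\theta)-1,\ z\bigr\rangle,\qquad\theta=\chi\bigl(\varepsilon\log(\varepsilon/|z|)\bigr).$$
This function vanishes for $|z|\ge\varepsilon$ and is linear near $0$, so it is smooth. Since $|\nabla\theta|=O(\varepsilon/|z|)$, we have uniformly $\varphi=O(\varepsilon)$ and $1+\nabla\varphi=g(\theta)+O(\varepsilon)$.

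Let $f$ be a smooth convex radial function that equals $|x|-\varepsilon$ for $|x|\ge\varepsilon$ and is negative for $|x|<\varepsilon$. Put
$$F(x)=f(x)+\sum_j\varphi(\zeta^{-j}x-1),\qquad x_0=1,$$
where the sum runs over the distinct powers of $\zeta$. For small $\varepsilon$ the discs $U(\zeta^j,\varepsilon)$ are disjoint and $S=\overline U(0,\varepsilon)$. Moreover $F(\zeta^j)=1-\varepsilon$ and $\nabla F(\zeta^j)=(1-\varepsilon)\zeta^jg(\theta_1)$. So the full step at $\zeta^j$ is $-\zeta^j(1-\zeta)$, and it leads to $\zeta^{j+1}$.

Outside the discs, $F$ and $\nabla F$ agree with $f$ and $\nabla f$. There the full step has length $r(x)$ and ends in $S$. Also $y-x\in\mathcal D(x)$ for all $y\in S$, by convexity of $f$. So all three conditions hold at such points.

By symmetry it remains to consider $x\in U(1,\varepsilon)$. There $F(x)=1+O(\varepsilon)$ and $\nabla F(x)=g(\theta)+O(\varepsilon)$ for some $\theta$. Hence the full step is $d=-p(\theta)+O(\varepsilon)$. By (5.2),
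$$|d|\le(1+O(\varepsilon))\,r(x),\qquad r(x+d)\le1+O(\varepsilon)\le(s^{-2}+O(\varepsilon))\,|d|^2.$$
For $y\in S$ we have $y-x=-1+O(\varepsilon)$, and therefore
$$d(y-x,\mathcal D(x))=\frac{\max\{0,F(x)+\langle\nabla F(x),y-x\rangle\}}{|\nabla F(x)|}\le\Bigl(\frac s2+O(\varepsilon)\Bigr)|y-x|^2.$$
These are the required constants. □

In this example $L$ is a constant for (2.2), but it is not a Lipschitz constant of $F'$. The next theorem shows that the full Lipschitz condition, even with weak convexity added, cannot improve the criterion by more than an absolute factor.

**Theorem 5.2** *There is an absolute constant $c>0$ with the following property. Let $1\le\xi<\sqrt2$, $\beta,L,\eta>0$ and $\mu\ge0$ satisfy*
$$\beta L\eta\,\min\{1,\mu\eta+\sigma\}^2\ge c.\tag{5.3}$$
*Then there are $l$, $m$, a smooth $F:\mathbb R^l\to\mathbb R^m$ and a point $x_0$ with $\xi\beta r(x_0)\le\eta$ such that:*

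(1) *conditions (3.1) and (2.3) hold on $\mathbb R^l$;*

(2) *$F'$ is $L$-Lipschitz, and every $F_j+\frac\mu{2\beta}\|\cdot\|^2$ is convex;*

(3) *for every $\Delta\ge\eta$, some sequence generated by (GNA) cycles outside $S$.*

*Proof* For a large integer $m$ put $\zeta=e^{2\pi i/m}$, $s=2\sin(\pi/m)$ and $\gamma=\cos(\pi/m)$. Then $\zeta-1=s(i\gamma-s/2)$. We work on $\mathbb C\times\mathbb R^m$, with indices modulo $m$ and standard basis $\mathbf e_j$ of $\mathbb R^m$. Let $F=G\circ\Psi$, where
$$G_j(v,w)=-\langle i\zeta^j,v\rangle+w_j-w_{j+1}+\frac3{s^2}\sum_{k\ne j}w_k^2-s,\qquad\Psi(u,w)=\bigl((\gamma+is\chi(|u|))u,\ w\bigr).$$
Each $G_j$ is convex. We use two choices of the real function $\chi$:

- Case A: $\chi$ is a fixed smooth function with compact support in $(0,\infty)$, $\chi(1)=-3$ and $\chi'(1)=5/2$.
- Case B: $\chi\equiv-3$.

In Case A the derivative $\Psi'$ is $c_1s$-Lipschitz with an absolute constant $c_1$. In Case B it is constant. Fix $m_0\ge6$ such that, for $m\ge m_0$, we have $c_1s\le6/s^2$ and $\|\Psi'-I\|\le\frac12$ in both cases. Note that $s\le1$.

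*Curvature.* The Hessian of $F_j$ is block diagonal. Its $w$-block lies between $0$ and $6s^{-2}I$. Its $u$-block has norm at most $c_1s$ in Case A and vanishes in Case B. So $F'$ is $6s^{-2}$-Lipschitz. By Proposition 3.4(2), condition (2.3) holds with the constant $2c_1s$ in Case A and $0$ in Case B.

*Quasi-regularity.* Let $(v,w)=\Psi(x)$ and $\rho=r(x)$, so that $G_j(v,w)\le\rho$ for all $j$. Averaging over $j$ cancels the linear terms and gives $2s^{-2}\|w\|^2\le s+\rho$. Hence $\|w\|\le s+\rho$. For some $j$ we have $-\langle i\zeta^j,v\rangle\ge|v|/2$, and then $|v|/2\le s+\rho+2\|w\|$. It follows that $\|\Psi(x)\|\le7(s+\rho)$.

We now use the Slater point argument of Robinson [15]. Since $G_j(0)=-s$, convexity shows that $z=\frac s{s+\rho}\Psi(x)$ satisfies $G(z)\le0$. Also $\|z-\Psi(x)\|\le7\rho$. By convexity again, $\Psi'(x)^{-1}(z-\Psi(x))\in\mathcal D(x)$. So (3.1) holds with the constant $14$.

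*The cycle.* Put $z_j=(\zeta^j,s\mathbf e_j)$ and $n_j=(z_{j+1}-z_j)/s$. Then $\|n_j\|^2=3$ and $\langle n_j,(\zeta^j,0)\rangle=-s/2$. The part of $F_j$ that depends on $u$ is $-\gamma\langle i\zeta^j,u\rangle-s\chi(|u|)\langle\zeta^j,u\rangle$. Hence $F_j(z_j)=3s$ and
$$-\nabla F_j(z_j)=\begin{cases}n_j&\text{in Case A},\\ n_j-\frac52s\,(\zeta^j,0)&\text{in Case B}.\end{cases}$$
In both cases $F_j(z_j)+\langle\nabla F_j(z_j),sn_j\rangle\le0$.

For $k\ne j$, evaluate at $z_{j+1}$ the linearization of $F_k$ at $z_j$. The part depending on $u$ contributes at most $\frac32(1+s)\le3$. The linear terms in $w$ contribute at most $s$, the quadratic terms $3-6=-3$, and the constant $-s$. The sum is nonpositive, so $sn_j\in\mathcal D(z_j)$.

Every element of $\mathcal D(z_j)$ has norm at least $3s/\|\nabla F_j(z_j)\|$. Therefore
$$\frac{\|sn_j\|^2}{d(0,\mathcal D(z_j))^2}\le\frac{\|\nabla F_j(z_j)\|^2}3=\begin{cases}1&\text{in Case A},\\ 1+\frac{35}{12}s^2&\text{in Case B}.\end{cases}$$
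So $z_{j+1}-z_j$ is a full step in Case A, and also in Case B if $\sqrt3\,s\le\sigma$. Finally, $0<3s\le r(z_j)\le\frac32+3<5$. We take $x_0=z_0$.

*Scaling.* Apply (5.1) with $a=\eta/100$ and $A=14a/\beta$. The quasi-regular bound becomes $\beta$, and $\xi\beta r(x_0)\le70\sqrt2\,a\le\eta$. The derivative becomes Lipschitz with constant $8400/(\beta\eta s^2)$. In Case A, condition (2.3) and the convexity assertion in (2) hold if $1400c_1s\le\mu\eta$. In Case B they always hold.

Let $\lambda=\min\{1,\mu\eta+\sigma\}$, which is positive by (5.3). Put $m=\lceil c_2/\lambda\rceil$ with an absolute constant $c_2\ge m_0$. Since $4/m\le s\le2\pi/m$, we have $2\lambda/c_2\le s\le2\pi\lambda/c_2$. One of $\mu\eta$ and $\sigma$ is at least $\lambda/2$. So, if $c_2$ is large enough, either $1400c_1s\le\mu\eta$ or $\sqrt3\,s\le\sigma$, and we use Case A or Case B accordingly. The Lipschitz constant is at most $2100c_2^2/(\beta\eta\lambda^2)$. This is at most $L$ for $c=2100c_2^2$. □

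**Remark 5.3** (1) We have $\min\{1,\kappa(\eta/\xi)\}\le3\min\{1,\mu\eta+\sigma\}$. This is clear if $\mu\eta+\sigma\ge\frac12$, and otherwise it follows from $2-\xi^2\ge\frac34$. So (4.5) holds whenever the left side of (5.3) is at most $1/7$. Thus (4.5) has the correct dependence on all of $\beta$, $L$, $\mu$ and $\xi$, up to an absolute factor.

(2) Take $\xi=1$, $0<\mu\eta\le\frac12$ and $L$ large in Theorem 5.2. The resulting example shows that the hypothesis on $F+\tau w_0$ cannot be dropped from Theorem 4.5. In particular, a smallness condition in the weak convexity constant alone, as in [10] for one function, does not suffice for quasi-regular systems.

## 6 Conclusion

Majorizing blocks of iterations extends the semi-local theorems of [2, 4, 5] to problems on which (GNA) first increases the residual. The extension requires a Euclidean norm on the unknowns, $\xi<\sqrt2$ and the lower condition (2.3). For minimum-norm steps and constant bounds on a large enough ball, with $\Delta\ge\eta$, it gives the criterion $\beta L\eta\min\{1,\mu\eta\}^2<2$. The constant is exact under the one-sided conditions. Under the full Lipschitz condition the criterion has the optimal order, and we have not determined the best constant.

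## References

1. Burke, JV, Ferris, MC: A Gauss-Newton method for convex composite optimization. Math. Program. **71**, 179-194 (1995)
2. Li, C, Ng, KF: Majorizing functions and convergence of the Gauss-Newton method for convex composite optimization. SIAM J. Optim. **18**, 613-642 (2007)
3. Wang, XH: Convergence of Newton's method and inverse function theorem in Banach space. Math. Comput. **68**, 169-186 (1999)
4. Ferreira, OP, Gonçalves, MLN, Oliveira, PR: Convergence of the Gauss-Newton method for convex composite optimization under a majorant condition. SIAM J. Optim. **23**, 1757-1783 (2013)
5. Argyros, IK, Cho, YJ, Hilout, S: On iterative computation of fixed points and optimization. Fixed Point Theory Appl. (2015)
6. Argyros, IK, George, S: Extending the applicability of the Gauss-Newton method for convex composite optimization using restricted convergence domains and average Lipschitz conditions. SeMA J. **73**, 219-236 (2016)
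7. Argyros, IK, George, S: Expanding the applicability of the Gauss-Newton method for convex optimization under restricted convergence domains and majorant conditions. Nonlinear Funct. Anal. Appl. **22**, 197-207 (2017)
8. Polyak, BT: Minimization of unsmooth functionals. USSR Comput. Math. Math. Phys. **9**, 14-29 (1969)
9. Robinson, SM: A subgradient algorithm for solving K-convex inequalities. In: Optimization and Operations Research. Lecture Notes in Economics and Mathematical Systems, vol. 117, pp. 237-245. Springer, Berlin (1976)
10. Davis, D, Drusvyatskiy, D, MacPhee, KJ, Paquette, C: Subgradient methods for sharp weakly convex functions. J. Optim. Theory Appl. **179**, 962-982 (2018)
11. Yudin, N, Gasnikov, A: Optimal Gauss-Newton methods: lower complexity bounds and matching algorithms for nonlinear systems. arXiv:2612.00355 (2026)
12. Ioffe, AD: Metric regularity and subdifferential calculus. Russ. Math. Surv. **55**, 501-558 (2000)
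13. Gruntkowska, K, Li, H, Rane, A, Richtárik, P: The ball-proximal (="broximal") point method: a new algorithm, convergence theory, and applications. arXiv:2502.02002 (2025)
14. Robinson, SM: Extension of Newton's method to nonlinear functions with values in a cone. Numer. Math. **19**, 341-347 (1972)
15. Robinson, SM: An application of error bounds for convex programming in a linear space. SIAM J. Control **13**, 271-273 (1975)
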